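# The Exact Price of Unknown Annotators in Blind Multiclass Ensemble Classification

Claude

*Autonomous unpublished manuscript*

*Abstract*—A blind ensemble classifier fuses the decisions of $M$ annotators whose reliabilities must be learned from $N$ unlabeled data. Its error probability is known to decay exponentially, and the best exponent is known to first order. The present work determines the error probability itself. For a fixed number of classes, and under regularity conditions that involve no rank assumption, each pair of classes contributes its oracle maximum a posteriori (MAP) error multiplied by $e^{\kappa}$, where $\kappa$ is explicit and of order $M/N$. The formula is exact up to a factor $1+o(1)$ whenever $M=O(N)$, and gives the logarithm of the penalty to first order otherwise. A polynomial-time blind classifier attains it. In the local minimax sense no classifier does better, even with access to the $N$ true labels. In particular, the oracle error can be matched if and only if $N/M\to\infty$.

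## I. INTRODUCTION

Labels are increasingly produced by pooling many imperfect sources, such as trained classifiers, crowd workers, or sensors. When the reliability of every source is known, the MAP rule is the best way to pool them. Usually it is not known, and it has to be inferred from the responses alone.

Traganitis, Pagès-Zamora and Giannakis [1] analyzed this task in two stages. Their Theorem 1 shows that moment matching is consistent as $N\to\infty$ with $M$ fixed. Their Theorem 2 shows that the MAP rule, *given the true parameters*, has error at most $\alpha e^{-\beta M}$ for some $\alpha,\beta>0$. Gao, Lu and Zhou [4] identified the best exponent, and showed that plug-in rules can reach it. Such results leave a factor $e^{o(M)}$ undetermined. They do not tell whether a blind classifier errs as often as the oracle or a thousand times as often.

The present work replaces the bound of [1, Thm. 2] by an asymptotic equality for a classifier that does not know the parameters:

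$$
\mathrm P_e=e^{o(1+M/N)}\sum_{k<l}B_{kl}\,e^{\kappa_{kl}} .
$$

Here $\sum_{k<l}B_{kl}$ is the asymptotic oracle error, and $\kappa_{kl}\asymp M/N$ is given explicitly. A matching converse shows that $\kappa_{kl}$ cannot be reduced. The analysis also reveals that inserting estimates into the MAP rule is generally suboptimal, and that a shift of the pairwise thresholds removes the loss.

Section II formulates the problem and reviews earlier results. Section III describes the classifier, and Section IV states its guarantees. Section V evaluates two examples, and Section VI concludes. Auxiliary results are derived in Appendix A, and the main statements are proved in Appendix B.

**Notation:** Vectors and matrices are bold. The Euclidean and spectral norms are written $\|\cdot\|$, the Frobenius norm $\|\cdot\|_F$, and the largest absolute entry $\|\cdot\|_{\max}$. Frobenius distance to a set is $\operatorname{dist}$. Limits are taken along a sequence of problems. The letter $c$ denotes positive constants that may change between occurrences, and $x\asymp y$ means that $x/y$ stays between two such constants. All $o(\cdot)$ and $O(\cdot)$ bounds are deterministic and uniform over annotators. A quantity is $e^{-\omega(\Lambda)}$ if it is eventually below $e^{-A\Lambda}$ for every constant $A$. A plain $\pi$ without subscript is the usual constant.

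## II. PROBLEM STATEMENT AND PRELIMINARIES

Fix the number of classes $K\ge2$ and positive class priors $\boldsymbol\pi=[\pi_1,\dots,\pi_K]^\top$. As in [1], [2], annotator $m$ has a confusion matrix $\boldsymbol\Gamma_m$, whose $k$-th column $\boldsymbol\gamma_{m,k}$ has entries

$$\gamma_{m,k}(j)=\Pr(f_m(X)=j\mid Y=k).$$

The $MK\times K$ matrix $\boldsymbol\Gamma$ that stacks $\boldsymbol\Gamma_1,\dots,\boldsymbol\Gamma_M$ is called an *ensemble*. Its columns are denoted $\boldsymbol\gamma_k$.

A classifier $\psi$ observes all responses to $N$ data $x_1,\dots,x_N$, and to one more datum $X$ with label $Y\sim\boldsymbol\pi$. Its error is $\mathrm P_e(\psi,\boldsymbol\Gamma):=\Pr(\psi\ne Y)$. A whole dataset is labeled by letting each datum play the role of $X$ in turn. Write $\Pr_k$ for probability given $Y=k$, and $\mathrm P_e^*(\boldsymbol\Gamma)$ for the error of the oracle MAP rule, which knows $\boldsymbol\Gamma$ and $\boldsymbol\pi$.

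The hidden labels $y_1,\dots,y_N$ are held fixed. They are only required to have class frequencies that tend to $\boldsymbol\pi$ in each half of the sample. Independent labels drawn from $\boldsymbol\pi$ meet this requirement with probability tending to one.

### A. Prior work

For known confusion matrices, [4] gives the optimal error as $\exp(-(1+o(1))C_*)$, where $C_*$ is the smallest pairwise Chernoff information. It also shows that this exponent is reached, in probability, with the spectral estimates of [3], which require rank conditions. Lyu and Gu [5] obtain first-order exponents for binary responses by spectral clustering and likelihood refinement, also under a rank condition. Related exponents for general mixtures appear in [6], and recent work on fair aggregation [7] builds on [4]. Finite-sample bounds for binary experts are given in [8].

Finer results exist for known distributions. Exact tail asymptotics are due to Bahadur and Ranga Rao [9]; see also [10]. The reduction of multiclass exponents to pairs is classical [11]. Zhou and Li [12] determine the binary Bayes error for non-identical observations up to constant factors, and attain that order in stochastic block models. Those models have a bounded number of unknown connection probabilities, whereas an ensemble has order $M$ unknown parameters.

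Supervised classification with dimension comparable to sample size goes back to Kolmogorov's school [13], [14], which obtained limiting errors and studied threshold corrections. For two Gaussian classes, estimation noise of variance $v$ replaces a squared distance $D^2$ by $D^4/(D^2+v)$. Ndaoud [15] proved an unsupervised counterpart. Expanding this expression in the exponent $D^2/8$ suggests a penalty $e^{v/8}$, which agrees with the symmetric case $s=1/2$ of the formula below.

To my knowledge, the exact error of blind ensemble classification and its converse are new. The oracle formula is classical in nature, and is included as a benchmark. Note that [4] allows $K$ to grow and confusion probabilities to tend to zero, which is not allowed here.

### B. Chernoff information and estimation noise

Fix an ordered pair of classes $k\neq l$. The subscript $kl$ is omitted when the pair is clear. Define

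$$
w_m(j):=\log\frac{\gamma_{m,l}(j)}{\gamma_{m,k}(j)},\qquad L_{kl}:=\sum_{m=1}^M w_m(f_m(X)),
$$

$$
\Phi(u):=\sum_{m=1}^M\log\sum_{j=1}^K\gamma_{m,k}(j)^{1-u}\gamma_{m,l}(j)^u .
$$

Let $s$ minimize $\Phi$ on $[0,1]$, so that $C:=-\Phi(s)$ is the Chernoff information. Put $\sigma^2:=\ddot\Phi(s)$, where dots denote derivatives in $u$. Let $q_m(j)\propto\gamma_{m,k}(j)e^{sw_m(j)}$ be the tilted probability vector. Then $\sigma^2=\sum_m\operatorname{Var}_{q_m}(w_m)$, and

$$
\sum_{m}\sum_j q_m(j)w_m(j)=\dot\Phi(s)=0. \tag{1}
$$

The pair will be seen to contribute

$$
B:=\frac{\pi_k^{1-s}\pi_l^{s}}{s(1-s)\,\sigma\sqrt{2\pi}}\;e^{-C} \tag{2}
$$

to the oracle error. Estimation noise enters through

$$
a:=\frac1{N\pi_k}\sum_{m=1}^M\Big(\sum_j\frac{q_m(j)}{\gamma_{m,k}(j)}-1\Big),\qquad
b:=\frac1{N\pi_l}\sum_{m=1}^M\Big(\sum_j\frac{q_m(j)}{\gamma_{m,l}(j)}-1\Big), \tag{3}
$$

which determine the penalty and the threshold shift

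$$
\kappa:=\tfrac12\,s(1-s)(a+b),\qquad d:=sa-(1-s)b. \tag{4}
$$

Exchanging $k$ and $l$ turns $s$ into $1-s$ and $d$ into $-d$. It leaves $C,\sigma,B$ and $\kappa$ unchanged.

## III. UNSUPERVISED ENSEMBLE CLASSIFICATION

Set

$$\Lambda:=\min_{k\ne l}\|\boldsymbol\gamma_k-\boldsymbol\gamma_l\|^2,\qquad \tau:=1+M/N .$$

The analysis rests on the following assumptions.

**As1.** Given the labels, all responses are independent.

**As2.** For a known nonempty closed set $\mathcal A$ and every permutation matrix $\mathbf P\ne\mathbf I$,
$$\operatorname{dist}(\boldsymbol\Gamma\mathbf P,\mathcal A)\ge\operatorname{dist}(\boldsymbol\Gamma,\mathcal A)+c\sqrt\Lambda .$$

**As3.** All entries of $\boldsymbol\Gamma$ are at least $\rho+c$, for a known constant $\rho>0$.

**As4.** For all $k\ne l$, $\|\boldsymbol\gamma_k-\boldsymbol\gamma_l\|^2\asymp\Lambda$. Moreover, $\tau=o(\Lambda)$.

**As5.** For every pair of classes and every fixed $t\ne0$,
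$$\liminf\ \frac1\Lambda\sum_m\sum_{j,j'}\sin^2\!\big(t\,(w_m(j)-w_m(j'))\big)>0 .$$

As2 only serves to name the classes. The default $\mathcal A$ expresses the better-than-random condition of [1]. It consists of the $MK\times K$ matrices in which more than half of the $K\times K$ blocks have every column maximal on the diagonal. Since $\Lambda\le2M$, As4 implies that $M,N\to\infty$. As5 is a non-lattice condition of the kind customary in exact tail asymptotics; see Remark 2 for what holds without it.

**Remark 1.** Suppose that for at least $(\frac12+c)M$ annotators each diagonal entry exceeds the other entries of its column by $c$. Then all squared separations are of order $M$. After a nontrivial permutation, at least $cM$ of these blocks must move by a constant to reach the default $\mathcal A$. Hence As2 and As4 hold as soon as $M,N\to\infty$, *at any relative rate*.

### A. Confusion matrix and prior probability estimation

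Let $\mathbf F$ be the $MK\times N$ matrix whose $n$-th column stacks the responses to $x_n$, each encoded as a canonical vector. The estimator combines low-rank approximation with $K$-means [16], and uses sample splitting in the manner of [5].

**Algorithm 1** Parameter estimation

1. For each half of the columns of $\mathbf F$, compute a best approximation of rank at most $K$. Choose as centers the $K$ columns of this approximation that minimize its $K$-means cost.
2. For each half, order the centers so that the matrix they form is closest to $\mathcal A$.
3. Label each column of $\mathbf F$ by the nearest center computed from the *other* half.
4. From all $N$ labeled columns, compute the class frequencies $\hat{\boldsymbol\pi}$ and the class means.
5. Project each length-$K$ block of each class mean onto $\{\mathbf u:\mathbf u\ge\rho\mathbf 1,\ \mathbf 1^\top\mathbf u=1\}$. Call the resulting ensemble $\hat{\boldsymbol\Gamma}$.

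### B. Label estimation with corrected thresholds

Hats denote the quantities of Sec. II-B evaluated at $(\hat{\boldsymbol\Gamma},\hat{\boldsymbol\pi})$.

**Algorithm 2** Blind ensemble classification

1. Run Alg. 1.
2. For each pair, set $\hat t_{kl}:=\log(\hat\pi_k/\hat\pi_l)+\hat d_{kl}$. Class $l$ *beats* class $k$ if $\hat L_{kl}>\hat t_{kl}$, with ties going to the smaller index.
3. Output the class that beats all others. If there is none, or some quantity above is undefined, output class 1.

Both $\hat L_{kl}$ and $\hat t_{kl}$ are antisymmetric in $(k,l)$, so each pair has exactly one winner. Omitting $\hat d_{kl}$ gives the plug-in MAP rule [1, eq. (20)], applied to the estimates of Alg. 1.

For fixed $K$ and the default $\mathcal A$, the running time is polynomial. There are at most $N^K$ choices of centers, and the distance to $\mathcal A$ requires $M$ quadratic programs of fixed size and a sort.

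## IV. PERFORMANCE ANALYSIS

### A. Accuracy of Alg. 1 estimates

Let $\tilde{\boldsymbol\Gamma}$ be the ensemble that steps 4 and 5 of Alg. 1 would return if the true labels were used.

**Lemma 1.** *Under As1–As4 there are events $\mathcal H\subseteq\mathcal G$, determined by $\mathbf F$, with $\Pr(\mathcal G^c)=e^{-\omega(\Lambda)}$ and $\Pr(\mathcal G\setminus\mathcal H)\le e^{-c\Lambda}$, such that:*

*(a) on $\mathcal G$, both $\|\hat{\boldsymbol\Gamma}-\boldsymbol\Gamma\|_F$ and $\|\tilde{\boldsymbol\Gamma}-\boldsymbol\Gamma\|_F$ are $o(\sqrt\Lambda)$, and $\|\hat{\boldsymbol\pi}-\boldsymbol\pi\|=o(1)$;*

*(b) on $\mathcal H$, $\|\hat{\boldsymbol\Gamma}-\tilde{\boldsymbol\Gamma}\|_F\le e^{-c\Lambda}$.*

### B. Classifier performance

Define

$$
R(\boldsymbol\Gamma):=\sum_{k<l}B_{kl}\,e^{\kappa_{kl}} .
$$

**Theorem 1.** *Under As1–As5, the error of Alg. 2 is*

$$
\mathrm P_e=e^{o(\tau)}R(\boldsymbol\Gamma).
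$$

*In particular, $\mathrm P_e=(1+o(1))R(\boldsymbol\Gamma)$ whenever $M=O(N)$.*

The same proof evaluates the two natural benchmarks.

**Proposition 1.** *Under As1–As5, $\mathrm P_e^*(\boldsymbol\Gamma)=(1+o(1))\sum_{k<l}B_{kl}$. The plug-in MAP rule based on Alg. 1 has error*

$$
e^{o(\tau)}\sum_{k<l}B_{kl}\,e^{\kappa_{kl}}\Big[(1-s_{kl})\,e^{s_{kl}d_{kl}}+s_{kl}\,e^{-(1-s_{kl})d_{kl}}\Big]. \tag{5}
$$

By strict convexity of the exponential, the bracket in (5) exceeds one unless $d_{kl}=0$.

### C. Optimality

A converse must involve more than one ensemble, because the oracle rule for a single $\boldsymbol\Gamma$ is itself a classifier. A shrinking neighborhood suffices. Put $\zeta:=(\tau/\Lambda)^{1/8}$, which tends to zero, and let

$$
\mathcal U:=\big\{\text{ensembles }\boldsymbol\Gamma':\ \|\boldsymbol\Gamma'-\boldsymbol\Gamma\|_F\le\zeta\sqrt\Lambda,\ \ \|\boldsymbol\Gamma'-\boldsymbol\Gamma\|_{\max}\le\zeta\big\}.
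$$

Performance is measured by a worst-case ratio, following the competitive minimax criterion of Feder and Merhav [17].

**Theorem 2.** *Under As1–As5,*

$$
\inf_\psi\ \sup_{\boldsymbol\Gamma'\in\mathcal U}\ \frac{\mathrm P_e(\psi,\boldsymbol\Gamma')}{R(\boldsymbol\Gamma')}=e^{o(\tau)} .
$$

*The infimum is over all classifiers, including those that know $\boldsymbol\pi$, $\mathcal U$ and $y_1,\dots,y_N$. Alg. 2 attains the right-hand side without this information.*

**Corollary 1.** *Under As1–As5, the smallest worst-case ratio to the oracle error,*

$$\varrho:=\inf_\psi\sup_{\boldsymbol\Gamma'\in\mathcal U}\frac{\mathrm P_e(\psi,\boldsymbol\Gamma')}{\mathrm P_e^*(\boldsymbol\Gamma')},$$

*satisfies*

$$\min_{k<l}\kappa_{kl}-o(\tau)\le\log\varrho\le\max_{k<l}\kappa_{kl}+o(\tau).$$

*Thus $\varrho\to1$ if and only if $N/M\to\infty$, and $\varrho$ is bounded if and only if $M=O(N)$.*

In the setting of Remark 1, the oracle *exponent* is therefore reached as soon as $N\to\infty$, however slowly. Reaching the oracle *error* takes many more data than annotators.

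**Remark 2.** As5 is used only through Lemma 3 below, which holds up to constant factors without it. Hence, without As5, Theorems 1 and 2 and Proposition 1 remain true up to constant factors.

**Remark 3.** If $N/M\to\infty$, independent labels violate the frequency requirement of Sec. II, with a slowly vanishing tolerance, only with probability $e^{-\omega(\Lambda)}$. Theorem 1 then also holds without conditioning on $y_1,\dots,y_N$.

## V. NUMERICAL EXAMPLES

The figures in this section are limits computed from the formulas above, not simulation results.

### A. One-coin annotators

Let $K=2$, and let annotator $m$ be correct with probability $\delta_m$ under either class. Then $s=1/2$, each $q_m$ is uniform, and

$$
\kappa=\frac1{8N\pi_1\pi_2}\sum_{m=1}^M\Big(\frac1{2\delta_m(1-\delta_m)}-1\Big).
$$

The bracket in (5) equals $\cosh(2\kappa(\pi_1-\pi_2))$.

Take $N=M$ and spread the $\delta_m$ evenly over $[0.6,0.9]$. As5 holds by convergence of Riemann sums, and the average summand above tends to $(\log6)/0.6-1\approx1.986$. The limiting ratios to the oracle error are as follows.

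| Priors | Alg. 2 (optimal) | Plug-in MAP |
|---|---|---|
| $(0.5,\,0.5)$ | 2.70 | 2.70 |
| $(0.8,\,0.2)$ | 4.72 | 15.6 |

All these classifiers have the same first-order exponent as the oracle.

### B. A rank-deficient ensemble

Let $K=3$, spread $h_m$ evenly over $[0.15,0.25]$, and take

$$
\boldsymbol\Gamma_m=\begin{bmatrix}0.3+h_m&0.3&0.3-h_m\\0.4&0.4&0.4\\0.3-h_m&0.3&0.3+h_m\end{bmatrix}.
$$

Every $\boldsymbol\Gamma_m$ has rank two, and so does $\boldsymbol\Gamma$. The rank conditions of [1, Lemma 1] and [3] therefore fail. Nevertheless, Remark 1 applies, As3 holds, and As5 again follows from Riemann sums. Theorems 1 and 2 thus cover this ensemble for all $M,N\to\infty$.

## VI. CONCLUSIONS AND FUTURE DIRECTIONS

The error of optimal blind ensemble classification was shown to be the oracle error with an explicit factor $e^{\kappa_{kl}}$ attached to each pair of classes. This factor is caused by the unknown confusion matrices, and revealing the labels of the $N$ data does not reduce it. A spectral estimator followed by corrected pairwise tests attains the optimum.

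Open problems include: i) lower-order terms of the penalty when $M/N\to\infty$; ii) exact constants for lattice ensembles; and iii) growing $K$, vanishing confusion probabilities, and sparse responses.

## APPENDIX A
## AUXILIARY DERIVATIONS

As1, As3 and As4 are in force throughout. Primes mark quantities computed from another ensemble $\boldsymbol\Gamma'$.

### A. Dependence on the ensemble

**Lemma 2.** *Fix a pair $k\ne l$. Let $\boldsymbol\Gamma'$ have entries at least $\rho$, with $\delta:=\|\boldsymbol\Gamma'-\boldsymbol\Gamma\|_F=o(\sqrt\Lambda)$.*

*(a) $s\asymp1-s\asymp1$, $\ C\asymp\sigma^2\asymp\Lambda$, and $a\asymp b\asymp\kappa\asymp M/N$.*

*(b) $s'-s=O(\delta/\sqrt\Lambda)$ and $\sigma'/\sigma\to1$. Both $\kappa'-\kappa$ and $d'-d$ are $o(M/N)$, even if $\boldsymbol\pi$ also changes by $o(1)$.*

*(c) $C'=C+\langle\mathbf G_{kl},\boldsymbol\Gamma'-\boldsymbol\Gamma\rangle+O(\delta^2)$ for a matrix $\mathbf G_{kl}$ determined by $\boldsymbol\Gamma$. Its entries are $O(1)$ and its blocks have zero column sums. Its columns $k$ and $l$ have squared norms of order $\Lambda$, and its other columns vanish.*

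*Proof.* (a) The function $w_m$ takes both a nonnegative and a nonpositive value. By As3,

$$\max w_m-\min w_m\asymp\max|w_m|\asymp\|\boldsymbol\gamma_{m,k}-\boldsymbol\gamma_{m,l}\|. \tag{6}$$

For $u\in[0,1]$, $\ddot\Phi(u)$ is a sum of variances of the $w_m$ under probability vectors with entries bounded below. Hence $\ddot\Phi(u)\asymp\Lambda$. Since $\Phi(0)=\Phi(1)=0$, the minimizer is interior, and $C\asymp\Lambda s^2\asymp\Lambda(1-s)^2$. This gives the claims on $s$, $C$ and $\sigma$. Each parenthesis in (3) lies in $[\rho,1/\rho]$, which gives the rest.

(b) Consider $\log\sum_jp(j)^{1-u}r(j)^u$ for probability vectors $\mathbf p,\mathbf r$ with entries at least $\rho$. This smooth function vanishes at $\mathbf p=\mathbf r$ for every $u$, and so does its gradient along the two simplices. The same is therefore true of its $u$-derivatives. Their gradients are consequently $O(\|\mathbf p-\mathbf r\|)$. Summing over $m$ and using Cauchy–Schwarz shows that $\dot\Phi$ and $\ddot\Phi$ change by $O(\delta\sqrt\Lambda)$, uniformly on $[0,1]$.

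Because $\ddot\Phi\asymp\Lambda$, this yields $s'-s=O(\delta/\sqrt\Lambda)$. Moving $u$ by $o(1)$ changes every tilted probability by a factor $1+o(1)$, so $\sigma'/\sigma\to1$. The summands of $Na$ and $Nb$ are Lipschitz in $(\boldsymbol\Gamma_m,s,\boldsymbol\pi)$. Their total change is $O(\sqrt M\,\delta)+o(M)=o(M)$.

(c) Since $s'$ minimizes $\Phi'$, part (b) gives $\Phi'(s')=\Phi'(s)+O(\delta^2)$. Now expand $\Phi'(s)$ around $\boldsymbol\Gamma$, with remainder $O(\delta^2)$. The gradients with respect to $\boldsymbol\gamma_{m,k}$ and $\boldsymbol\gamma_{m,l}$ are $e^{sw_m}$ and $e^{-(1-s)w_m}$, each multiplied by a scalar of order one. Center these vectors to have sum zero, which does not affect the inner product, and change their signs to obtain $\mathbf G_{kl}$. The norm estimates follow from (6). □

### B. An exact tail estimate

The next lemma is a perturbed form of the Bahadur–Rao estimate [9]. Its Fourier argument is the standard one for local limit theorems [18, Ch. 10].

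**Lemma 3.** *Assume As5 and fix a pair of classes. Let $(J_m,S_m)$, $m=1,\dots,M$, be independent pairs such that*

$$|S_m|=O(1),\quad \Pr(J_m=j)=(1+o(1))q_m(j),\quad \sum_m\mathbb E(S_m-w_m(J_m))^2=o(\Lambda).$$

*Let $S:=\sum_mS_m-t$ for deterministic $t$, and suppose that $\mu:=\mathbb ES=o(\Lambda)$. For $u\asymp1$,*

$$
\mathbb E\big[e^{-uS}\mathbb 1\{S>0\}\big]=\frac{(1+o(1))\,e^{-O(\mu^2/\Lambda)}}{u\sigma\sqrt{2\pi}} .
$$

*The same holds with $\ge$ in place of $>$, and with $-S$ in place of $S$. Without As5, it holds up to constant factors.*

*Proof.* Minkowski's inequality gives $\operatorname{Var}S=(1+o(1))\sigma^2$. As the $S_m$ are bounded, $\Psi(\lambda):=\log\mathbb Ee^{\lambda S}$ has second derivative of order $\Lambda$ on $[-1,1]$. It is therefore minimized at some $\lambda=O(|\mu|/\Lambda)=o(1)$, where $\Psi(\lambda)=-O(\mu^2/\Lambda)$.

Tilting by $e^{\lambda S}$ centers $S$. It changes the law of each pair by a factor $1+o(1)$, so the hypotheses are preserved. It also extracts the factor $e^{\Psi(\lambda)}$ and replaces $u$ by $u+\lambda$. Thus it suffices to treat $\mu=0$.

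The centered third absolute moments sum to $O(\sigma^2)$. By the Berry–Esseen theorem, the distribution function of $S$ is within $O(1/\sigma)$ of the normal one with the same mean and variance. Every unit interval thus has probability $O(1/\sigma)$, and $(0,A]$ has probability at least $1/\sigma$ for a large constant $A$. This proves the claim without As5.

Let $S_m^\flat$ be an independent copy of $S_m$, and put

$$D(\xi)^2:=\sum_m\mathbb E\sin^2\!\big(\xi(S_m-S_m^\flat)/2\big).$$

Then $|\mathbb Ee^{\mathrm i\xi S}|\le e^{-D(\xi)^2}$. Near zero, boundedness gives $D(\xi)^2\ge c\xi^2\Lambda$. For fixed $\xi\ne0$, As5 and Minkowski's inequality give $\liminf D(\xi)/\sqrt\Lambda>0$. Also, $D/\sqrt\Lambda$ is uniformly Lipschitz. On every fixed bounded interval it follows that, eventually,

$$|\mathbb Ee^{\mathrm i\xi S}|\le e^{-c\xi^2\sigma^2}.$$

Let $\nu$ be the law of $S$ multiplied by $\sigma\sqrt{2\pi}$. Suppose that $g(x)=\int\check g(\xi)e^{\mathrm i\xi x}d\xi$ is integrable, with $\check g$ continuous and compactly supported. The central limit theorem and dominated convergence give

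$$
\int g\,d\nu=\sqrt{2\pi}\int\check g(\xi/\sigma)\,\mathbb Ee^{\mathrm i\xi S/\sigma}d\xi\ \longrightarrow\ 2\pi\check g(0)=\int g\,dx .
$$

Apply this to $g(x)=e^{\mathrm i\theta x}h(x)$ for each real $\theta$, where $h(x):=(2-\cos x-\cos\sqrt2x)/x^2$ is strictly positive. By Lévy's continuity theorem, $h\,d\nu$ converges weakly to $h\,dx$. Hence $\nu$ converges vaguely to Lebesgue measure. The bound on unit intervals controls the tail of $e^{-ux}$, so $\int_{x>0}e^{-ux}d\nu=(1+o(1))/u$. The variants follow in the same way. □

### C. Two rough bounds

**Lemma 4.** *(a) Let $\boldsymbol\Gamma',\boldsymbol\Gamma''$ be deterministic ensembles with entries at least $\rho$, both within $O(\sqrt\Lambda)$ of $\boldsymbol\Gamma$. Suppose that $\|\boldsymbol\Gamma'-\boldsymbol\Gamma''\|_F\le\delta$, where $0<\delta=o(\sqrt\Lambda)$. Then for every class $i$ and every pair $k\ne l$,*

$$\Pr\nolimits_i\big(|L'_{kl}-L''_{kl}|>\delta^{1/2}\Lambda^{3/4}\big)=e^{-\omega(\Lambda)} .$$

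*(b) Let $T\ge0$ and $C_*:=\min_{k<l}C_{kl}$. For distinct classes,*

$$\Pr\nolimits_k(L_{kl}\ge-T)\le e^{T-C_{kl}},\qquad \Pr\nolimits_k(L_{kl}\ge-T,\ L_{ki}\ge-T)\le e^{T-C_*-c\Lambda}.$$

*Proof.* (a) Expand the logarithm, and use that the entries of $\boldsymbol\gamma'_{m,k}-\boldsymbol\gamma''_{m,k}$ sum to zero:

$$
\sum_{m,j}\gamma_{m,i}(j)\log\frac{\gamma'_{m,k}(j)}{\gamma''_{m,k}(j)}
=\sum_{m,j}\frac{(\gamma_{m,i}(j)-\gamma''_{m,k}(j))(\gamma'_{m,k}(j)-\gamma''_{m,k}(j))}{\gamma''_{m,k}(j)}+O(\delta^2).
$$

By Cauchy–Schwarz this is $O(\delta\sqrt\Lambda)$, and the same holds for $l$. Thus $L'_{kl}-L''_{kl}$ has mean $o(\delta^{1/2}\Lambda^{3/4})$. Its independent summands have squared ranges that sum to $O(\delta^2)$. Hoeffding's inequality bounds the probability by $2\exp(-c\Lambda^{3/2}/\delta)=e^{-\omega(\Lambda)}$.

(b) The first inequality is Chernoff's bound. For the second, let $\boldsymbol\lambda$ be convex weights on $\{k,l,i\}$. Markov's inequality for $\exp(\lambda_lL_{kl}+\lambda_iL_{ki})$ gives the bound $e^{T+\Xi(\boldsymbol\lambda)}$, where

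$$\Xi(\boldsymbol\lambda):=\sum_m\log\sum_j\prod_{r\in\{k,l,i\}}\gamma_{m,r}(j)^{\lambda_r}.$$

Let $\mathbf z_r$ be the entrywise logarithm of $\boldsymbol\gamma_r$ with each block centered, and put $\mathbf z(\boldsymbol\lambda):=\sum_r\lambda_r\mathbf z_r$. Second derivatives of $\Xi$ are sums of variances under probability vectors with entries bounded below. Hence

$$
\Xi\big(\tfrac{\boldsymbol\lambda+\boldsymbol\lambda^\flat}2\big)\le\tfrac12\Xi(\boldsymbol\lambda)+\tfrac12\Xi(\boldsymbol\lambda^\flat)-c\|\mathbf z(\boldsymbol\lambda)-\mathbf z(\boldsymbol\lambda^\flat)\|^2. \tag{7}
$$

By (6), the possibly degenerate triangle $\mathbf z_k,\mathbf z_l,\mathbf z_i$ has sides of order $\sqrt\Lambda$. Each side carries a minimizer of $\Xi$, with value at most $-C_*$. By Lemma 2(a), this point is at least a fixed fraction $s_0>0$ of the side away from both ends.

Project onto a longest side, identified with $[0,H]$. The third vertex lands at some $x\in[0,H]$. The minimizers on the other two sides land in $[0,(1-s_0)x]$ and $[x+s_0(H-x),H]$, so they are at least $s_0H$ apart. Applying (7) to them gives weights with $\Xi\le-C_*-c\Lambda$. □

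### D. The test based on true labels

Let $\tilde w_m$ and $\tilde L_{kl}$ be computed from $\tilde{\boldsymbol\Gamma}$, and put $t_{kl}:=\log(\pi_k/\pi_l)+d_{kl}$.

**Lemma 5.** *Under As5, for deterministic $z=O(\tau)$,*

$$\pi_k\Pr\nolimits_k(\tilde L_{kl}>t_{kl}+z)=(1-s)\,B\,e^{\kappa-sz+o(\tau)} .$$

*Proof.* Let $N_k=(1+o(1))N\pi_k$ be the size of class $k$, and put $U:=\tilde\gamma_{m,k}(j)/\gamma_{m,k}(j)-1$. Without the projection step, $U$ would have mean zero, variance $(1/\gamma_{m,k}(j)-1)/N_k$, and third absolute moment $O(N^{-3/2})$. By As3 and Hoeffding's inequality, the projection changes this block with probability at most $Ke^{-cN}$. After projection $1+U\in[\rho,1/\rho]$, so $\log(1+U)=U-U^2/2+O(|U|^3)$. The same holds for class $l$, whose estimate is independent of that for class $k$.

Draw $J_m\sim q_m$ independently of $\mathbf F$, and put $\Delta_m:=\tilde w_m(J_m)-w_m(J_m)$. Let $a_m,b_m$ be the $m$-th terms of $a,b$, including the prefactors in (3). The preceding estimates give

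$$
\mathbb E\Delta_m=\tfrac12(a_m-b_m)+o(1/N),\quad \mathbb E\Delta_m^2=a_m+b_m+o(1/N),\quad \mathbb E|\Delta_m|^3=o(1/N).
$$

The $\Delta_m$ are bounded, and they are independent because the labels are fixed. Consequently,

$$
\mathbb E_ke^{s\tilde L_{kl}}=e^{-C}\prod_m\mathbb Ee^{s\Delta_m}
=\exp\!\Big(-C+\tfrac s2(a-b)+\tfrac{s^2}2(a+b)+o(\tau)\Big). \tag{8}
$$

Tilt $\Pr_k$ by $e^{s\tilde L_{kl}}$. Annotators remain independent, and annotator $m$ has density $e^{s\Delta_m}/\mathbb Ee^{s\Delta_m}$ relative to the law just considered. Since $\mathbb E[e^{s\Delta_m}\mid J_m]=1+O(1/N)$, the tilted law of $J_m$ is $(1+O(1/N))q_m$. The first two tilted moments of $\Delta_m$ are $O(1/N)$.

By (1), $S:=\tilde L_{kl}-t_{kl}-z$ therefore has tilted mean $O(\tau)$. Lemma 3 applies with $S_m=\tilde w_m(J_m)$, and $\tau^2/\Lambda=o(\tau)$. Undoing the tilt gives

$$
\Pr\nolimits_k(S>0)=\mathbb E_k\big[e^{s\tilde L_{kl}}\big]\,e^{-s(t_{kl}+z)}\,\frac{e^{o(\tau)}}{s\sigma\sqrt{2\pi}} .
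$$

Insert (8), and use (2) and the identity $\frac s2(a-b)+\frac{s^2}2(a+b)-sd=\kappa$. □

## APPENDIX B
## PROOFS

**Proof of Lemma 1.** Write $\mathbf F=\bar{\mathbf F}+\mathbf W$, where $\bar{\mathbf F}$ has columns $\boldsymbol\gamma_{y_n}$. For unit vectors $\mathbf u,\mathbf v$, the variable $\mathbf u^\top\mathbf W\mathbf v$ is a sum of $MN$ independent centered terms whose squared ranges sum to at most 2. It thus exceeds $x>0$ with probability at most $e^{-x^2}$.

The norm $\|\mathbf W\|$ is at most twice the maximum of this form over $1/4$-nets of the two unit spheres, which can be chosen with at most $9^{MK+N}$ pairs [19, Ch. 4]. Take $x^2=(MK+N)\log9+\Lambda\sqrt N$, which is $o(N\Lambda)$ by As4. The event $\mathcal E:=\{\|\mathbf W\|\le2x\}$ then fails with probability at most $e^{-\Lambda\sqrt N}$.

*Centers.* Restrict the matrices to one half, and suppose that the noise of this half has norm at most $2x$. This condition depends only on that half, and it holds on $\mathcal E$. Since $\bar{\mathbf F}$ has rank at most $K$, the approximation $\hat{\mathbf F}$ of step 1 satisfies $\|\hat{\mathbf F}-\bar{\mathbf F}\|\le4x$. Therefore

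$$e_0:=\|\hat{\mathbf F}-\bar{\mathbf F}\|_F^2\le32Kx^2=o(N\Lambda).$$

Choosing in each class $k$ the column of $\hat{\mathbf F}$ nearest to $\boldsymbol\gamma_k$ gives $K$-means cost at most $4e_0$. If $\mathbf c(n)$ is the selected center nearest to column $n$ of $\hat{\mathbf F}$, the triangle inequality gives $\sum_n\|\mathbf c(n)-\boldsymbol\gamma_{y_n}\|^2\le9e_0$.

Every class has order $N$ members in the half, so each $\boldsymbol\gamma_k$ is within $o(\sqrt\Lambda)$ of a center. These centers are distinct by the definition of $\Lambda$. Since $\operatorname{dist}(\cdot,\mathcal A)$ is 1-Lipschitz, As2 ensures that step 2 orders them so that $\|\mathbf c_k-\boldsymbol\gamma_k\|=o(\sqrt\Lambda)$.

*Labels.* A column $\mathbf f$ of class $k$ in the other half receives a label $l\ne k$ only if

$$2\langle\mathbf f-\boldsymbol\gamma_k,\mathbf c_l-\mathbf c_k\rangle\ge\|\boldsymbol\gamma_k-\mathbf c_l\|^2-\|\boldsymbol\gamma_k-\mathbf c_k\|^2\ge\Lambda/2 .$$

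Here $\|\mathbf c_l-\mathbf c_k\|^2=O(\Lambda)$. Given the half that produced the centers, labeling errors in the other half are independent. By Hoeffding's inequality, each has probability at most $e^{-c_1\Lambda}$ for a constant $c_1>0$.

Let $r$ be the total number of labeling errors, and put $\epsilon_0:=\min(N,\Lambda)^{-1/2}$. A union bound over subsets of each half, and Markov's inequality, give respectively

$$
\Pr(\mathcal E,\ r>2\epsilon_0N)\le2\cdot2^Ne^{-c_1\epsilon_0N\Lambda}=e^{-\omega(\Lambda)},
$$

$$
\Pr(\mathcal E,\ r>Ne^{-c_1\Lambda/2})\le e^{-c_1\Lambda/2}.
$$

Define $\mathcal G:=\mathcal E\cap\{r\le2\epsilon_0N\}$ and $\mathcal H:=\mathcal G\cap\{r\le Ne^{-c_1\Lambda/2}\}$.

*Means.* On $\mathcal G$, we have $\|\hat{\boldsymbol\pi}-\boldsymbol\pi\|=o(1)$. The sample mean of the true class $k$ is within $\|\mathbf W\|/\sqrt{N_k}=o(\sqrt\Lambda)$ of $\boldsymbol\gamma_k$.

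The mean of the estimated class differs from that sample mean by $\mathbf F\mathbf v$, where $\mathbf v$ is the difference of the two averaging vectors. It satisfies $\mathbf 1^\top\mathbf v=0$, $\|\mathbf v\|_1=O(r/N)$ and $\|\mathbf v\|=O(\sqrt r/N)$. Thus

$$
\|\mathbf F\mathbf v\|\le\Big\|\sum_nv_n(\boldsymbol\gamma_{y_n}-\boldsymbol\gamma_k)\Big\|+\|\mathbf W\|\,\|\mathbf v\|=O\big(\sqrt{\Lambda r/N}\big).
$$

The projection in step 5 is nonexpansive and fixes $\boldsymbol\Gamma$. Both claims follow. □

**Proof of Theorem 1 and Proposition 1.** *Step 1: a single comparison.* On $\mathcal G$, Lemmas 1 and 2(b) give $\hat t_{kl}=t_{kl}+o(\tau)$. All thresholds are therefore $O(\tau)=o(\Lambda)$.

The responses to $X$ are independent of $\mathbf F$, so Lemma 4 can be applied conditionally on $\mathbf F$. On $\mathcal G$, part (a) shows that $\hat L_{kl}$ and $\tilde L_{kl}$ are within $o(\Lambda)$ of $L_{kl}$, except with probability $e^{-\omega(\Lambda)}$. By part (b), under class $k$ each of them reaches a threshold of size $O(\tau)$ with conditional probability at most $e^{-C+o(\Lambda)}$. By Lemma 1, the complement of $\mathcal H$ thus contributes at most $e^{-C-c\Lambda}$ to the probability of either event.

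On $\mathcal H$, Lemma 4(a) with $\delta=e^{-c\Lambda}$ gives $|\hat L_{kl}-\tilde L_{kl}|=o(1)$, except with probability $e^{-\omega(\Lambda)}$. Hence, for some deterministic positive $z=o(\tau)$,

$$
\Pr\nolimits_k(\tilde L_{kl}>t_{kl}+z)-e^{-C-c\Lambda}\le\Pr\nolimits_k(l\text{ beats }k)\le\Pr\nolimits_k(\tilde L_{kl}>t_{kl}-z)+e^{-C-c\Lambda}.
$$

By Lemma 5 the main terms are $e^{-C+o(\Lambda)}$, so the remainders are negligible. It follows that

$$
\pi_k\Pr\nolimits_k(l\text{ beats }k)=(1-s_{kl})\,B_{kl}\,e^{\kappa_{kl}+o(\tau)}. \tag{9}
$$

*Step 2: combining the comparisons.* Choose a deterministic $T=O(\tau)$ such that all $|\hat t_{kl}|<T/2$ on $\mathcal G$. Let $\mathcal T_k$ be the event that $\hat L_{kl}\ge-T$ for at least two classes $l\ne k$. Both parts of Lemma 4 together give

$$\Pr\nolimits_k(\mathcal T_k\cup\mathcal G^c)\le e^{-C_*-c\Lambda}.$$

Suppose that this event does not occur. If no class beats $k$, the output is $k$. If $l$ beats $k$, then $\hat L_{kl}>-T/2$, and every third class $i$ has $\hat L_{ki}<-T$. Such an $i$ does not beat $k$. It also loses to $l$, because $\hat L_{li}=\hat L_{ki}-\hat L_{kl}<-T/2$. The output is then $l$.

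Outside $\mathcal T_k\cup\mathcal G^c$, the error event under class $k$ is thus the disjoint union of the events that some $l$ beats $k$. Therefore

$$
\mathrm P_e=\sum_k\sum_{l\ne k}\pi_k\Pr\nolimits_k(l\text{ beats }k)+O(e^{-C_*-c\Lambda}). \tag{10}
$$

The remainder is negligible because $R(\boldsymbol\Gamma)\ge ce^{-C_*}/\sqrt\Lambda$. Adding (9) for $(k,l)$ and $(l,k)$ proves Theorem 1.

*Step 3: the benchmarks.* For the plug-in rule, the threshold is $t_{kl}-d_{kl}+o(1)$ on $\mathcal G$. By Lemma 5, this multiplies (9) by $e^{s_{kl}d_{kl}}$. Then (10) gives (5).

For the oracle, tilt $\Pr_k$ by $e^{sL_{kl}}$ and apply Lemma 3 with $S_m=w_m(J_m)$ and $t=\log(\pi_k/\pi_l)$. By (1), $\mu=O(1)$. Hence $\pi_k\Pr_k(l\text{ beats }k)=(1+o(1))(1-s)B$. Step 2 applies with $L$ in place of $\hat L$, and completes the proof. □

**Proof of Theorem 2.** Every sequence $\boldsymbol\Gamma'\in\mathcal U$ satisfies As2–As5, with $\Lambda'/\Lambda\to1$. For As2 this follows from the Lipschitz property of the distance. For As5 it follows from Minkowski's inequality, since $\sum_m\max_j|w'_m(j)-w_m(j)|^2=o(\Lambda)$. Applying Theorem 1 along a sequence that attains the supremum up to a factor $1+o(1)$ gives the upper bound.

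For the lower bound, fix any classifier $\psi$. None of the error terms below depend on it. Put $\eta:=\zeta^2$ and $\varepsilon:=1/(\zeta\sqrt N)$. Since $\tau=\zeta^8\Lambda$ and $\Lambda/\tau\le2N$,

$$
\varepsilon=O(\zeta^3),\qquad\varepsilon^{-2}=o(N),\qquad M\varepsilon^2\le\zeta^6\Lambda,\qquad(M\varepsilon^2)^2\le\zeta^4\tau\Lambda. \tag{11}
$$

*Step 1: isolating one pair.* Choose an unordered pair $\{k,l\}$ that minimizes $C_{kl}-\frac\eta2\|\mathbf G_{kl}\|_F^2$. Let $\boldsymbol\Gamma^\circ:=\boldsymbol\Gamma-\eta\mathbf G_{kl}$, which is an ensemble by Lemma 2(c). For any other pair $\{i,r\}$, that lemma and the choice of $\{k,l\}$ give

$$
\begin{aligned}
C^\circ_{ir}-C^\circ_{kl}
&=C_{ir}-C_{kl}-\eta\langle\mathbf G_{ir}-\mathbf G_{kl},\mathbf G_{kl}\rangle+O(\eta^2\Lambda)\\
&\ge\tfrac\eta2\|\mathbf G_{ir}-\mathbf G_{kl}\|_F^2-O(\eta^2\Lambda)\ \ge\ c\zeta^2\Lambda .
\end{aligned} \tag{12}
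$$

The last inequality holds because at least one of the columns $k,l$ vanishes in $\mathbf G_{ir}$. From now on, $\gamma,s,q_m,w_m,\sigma,a,b,\kappa,B,C$ refer to the pair $(k,l)$ at $\boldsymbol\Gamma^\circ$.

*Step 2: a local prior.* On the hyperplane of zero-sum vectors in $\mathbb R^K$, fix an even probability density that is the square of a smooth compactly supported function. It has mean zero and finite Fisher information. Form a random $\boldsymbol\Gamma'$ from $\boldsymbol\Gamma^\circ$ by adding $\varepsilon$ times an independent draw from this density to each of the $2M$ vectors $\boldsymbol\gamma_{m,k},\boldsymbol\gamma_{m,l}$.

By (11), every realization eventually lies in $\mathcal U$. By Lemma 2(c), the Chernoff informations move by $O(\zeta^3\Lambda)$, so the gap (12) persists. This gap is much larger than $\tau$, so the other pairs are negligible in $R(\boldsymbol\Gamma')$. With Lemma 2(b), uniformly over realizations,

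$$
R(\boldsymbol\Gamma')=(1+o(1))B'e^{\kappa'}=Be^{C}\,e^{-C'}\,e^{\kappa+o(\tau)}. \tag{13}
$$

*Step 3: change of measure.* Keeping $s$ fixed, define

$$
Z_m:=\sum_j\gamma'_{m,k}(j)e^{sw'_m(j)},\qquad\bar q_m(j):=\gamma'_{m,k}(j)e^{sw'_m(j)}/Z_m .
$$

Then $Z:=\prod_mZ_m\ge e^{-C'}$, by the definition of $C'$.

Consider an auxiliary experiment. First $\boldsymbol\Gamma'$ is drawn from the prior. Given $\boldsymbol\Gamma'$, the responses to $x_1,\dots,x_N$ follow $\boldsymbol\Gamma'$, and the responses to $X$ are independent draws $J_m\sim\bar q_m$. Put $\ell_m:=w'_m(J_m)$. Since $\gamma'_{m,k}=Z_m\bar q_me^{-sw'_m}$ and $\gamma'_{m,l}=Z_m\bar q_me^{(1-s)w'_m}$,

$$
\mathbb E\,\frac{\mathrm P_e(\psi,\boldsymbol\Gamma')}{Z}\ge\mathbb E\Big[\pi_ke^{-s\sum_m\ell_m}\mathbb 1\{\psi\ne k\}+\pi_le^{(1-s)\sum_m\ell_m}\mathbb 1\{\psi=k\}\Big].
$$

Let $O_m$ collect all $N+1$ responses of annotator $m$. The pairs $(\boldsymbol\Gamma'_m,O_m)$ are independent across $m$, and $\psi$ depends on them only through $O_1,\dots,O_M$. Define

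$$
A_m^-:=\mathbb E[e^{-s\ell_m}\mid O_m],\qquad A_m^+:=\mathbb E[e^{(1-s)\ell_m}\mid O_m],
$$

$$
S_m:=\log(A_m^+/A_m^-),\qquad g_m:=(1-s)\log A_m^-+s\log A_m^+,
$$

and $S:=\sum_mS_m-\log(\pi_k/\pi_l)$. Conditioning on the observations yields

$$
\begin{aligned}
\mathbb E\,\frac{\mathrm P_e(\psi,\boldsymbol\Gamma')}{Z}
&\ge\mathbb E\min\Big\{\pi_k\prod_mA_m^-,\ \pi_l\prod_mA_m^+\Big\}\\
&=\pi_k^{1-s}\pi_l^s\ \mathbb E\Big[e^{\sum_mg_m}\min\{e^{-sS},e^{(1-s)S}\}\Big].
\end{aligned} \tag{14}
$$

Let $\bar\ell_m$ and $V_m$ be the conditional mean and variance of $\ell_m$ given $O_m$. Since $\ell_m=w_m(J_m)+O(\varepsilon)$, we have $V_m=O(\varepsilon^2)$. For $|u|\le1$, tilting the conditional law by $e^{u\ell_m}$ changes it by a factor $1+O(\varepsilon)$. Therefore

$$\log\mathbb E[e^{u\ell_m}\mid O_m]=u\bar\ell_m+\tfrac12u^2V_m(1+O(\varepsilon)).$$

It follows that

$$
S_m=\bar\ell_m+O(\varepsilon^2),\qquad g_m=\tfrac12s(1-s)V_m(1+O(\varepsilon)). \tag{15}
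$$

*Step 4: the posterior variance.* This step uses the argument behind the van Trees inequality [20]. Condition on $J_m=j$. Let $\varpi$ be the conditional joint density of $(\boldsymbol\gamma'_{m,k},\boldsymbol\gamma'_{m,l})$ and the $N$ other responses of annotator $m$. It is proportional to the product of the prior, $\bar q_m(j)$, and the likelihood of those responses. With $\mathbf e_j$ the $j$-th canonical vector, let $\partial$ be differentiation in the parameter along the fixed direction

$$\big(-(\mathbf e_j-\boldsymbol\gamma_{m,k})/\pi_k,\ \ (\mathbf e_j-\boldsymbol\gamma_{m,l})/\pi_l\big).$$

Put

$$\beta_{mj}:=\frac{1/\gamma_{m,k}(j)-1}{\pi_k}+\frac{1/\gamma_{m,l}(j)-1}{\pi_l}\asymp1 .$$

Direct differentiation gives $\partial\ell_m=\beta_{mj}+O(\varepsilon)$.

For any positive probability vector $\boldsymbol\gamma$, we have $\sum_i(e_j(i)-\gamma(i))^2/\gamma(i)=1/\gamma(j)-1$. Given the parameter, the score of the likelihood therefore has mean zero and variance $(1+o(1))N\beta_{mj}$. The score of the other two factors depends only on the parameter, and has second moment $O(\varepsilon^{-2})=o(N)$. Hence

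$$\mathbb E[(\partial\log\varpi)^2\mid J_m=j]=(1+o(1))N\beta_{mj}.$$

Since $\bar\ell_m$ is a function of the observations alone, integration by parts gives

$$\mathbb E[(\bar\ell_m-\ell_m)\,\partial\log\varpi\mid J_m=j]=\mathbb E[\partial\ell_m\mid J_m=j].$$

Cauchy–Schwarz now yields $\mathbb E[V_m\mid J_m=j]\ge(1-o(1))\beta_{mj}/N$.

Finally, $\Pr(J_m=j)=(1+O(\varepsilon))q_m(j)$, and $\sum_{m,j}q_m(j)\beta_{mj}/N=a+b$ by (3). By (15) and Jensen's inequality,

$$
\mathbb Ee^{\sum_mg_m}\ge e^{\sum_m\mathbb Eg_m}\ge e^{\kappa-o(\tau)}. \tag{16}
$$

*Step 5: the prefactor.* The conditional mean $\mathbb E[\ell_m\mid\boldsymbol\Gamma']=\sum_j\bar q_m(j)w'_m(j)$ is smooth in the perturbation, which has mean zero. Thus $\mathbb E\ell_m=\sum_jq_m(j)w_m(j)+O(\varepsilon^2)$.

Tilt the auxiliary experiment by $e^{\sum_mg_m}$. This preserves independence across annotators, and changes each annotator's law by a factor $1+O(\varepsilon^2)$. By (1) and (15), the tilted mean of $S$ is $\mu=O(1+M\varepsilon^2)$. By (11), $\mu=o(\Lambda)$ and $\mu^2/\Lambda=o(\tau)$. Moreover, $S_m-w_m(J_m)=O(\varepsilon)$ and $M\varepsilon^2=o(\Lambda)$.

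Lemma 3 therefore applies on $\{S>0\}$ with $u=s$, and on $\{-S\ge0\}$ with $u=1-s$. The tilted expectation of $\min\{e^{-sS},e^{(1-s)S}\}$ equals

$$\frac{e^{o(\tau)}}{s(1-s)\sigma\sqrt{2\pi}} .$$

Combining this with (14), (16) and (2) gives

$$\mathbb E\big[\mathrm P_e(\psi,\boldsymbol\Gamma')/Z\big]\ge Be^{C}e^{\kappa-o(\tau)} .$$

Some realization $\boldsymbol\Gamma'\in\mathcal U$ achieves at least this average. For it, $Z\ge e^{-C'}$ and (13) give $\mathrm P_e(\psi,\boldsymbol\Gamma')\ge e^{-o(\tau)}R(\boldsymbol\Gamma')$. □

**Proof of Corollary 1.** Proposition 1 holds along every sequence in $\mathcal U$, and hence uniformly on $\mathcal U$. So $R(\boldsymbol\Gamma')/\mathrm P_e^*(\boldsymbol\Gamma')$ is $1+o(1)$ times a weighted average of the numbers $e^{\kappa'_{kl}}$. By Lemma 2, $\kappa'_{kl}=\kappa_{kl}+o(M/N)$ and $\kappa_{kl}\asymp M/N$. The claims now follow from Theorem 2. □
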